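# Boosting for Regression Below Accuracy One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak learner has accuracy α if, on every admissible distribution, it predicts a vector label within distance Δ with probability at least α. In general it cannot be boosted when α ≤ 1/2. We prove that every α > 0 can be boosted if the problem is convex, that is, if either the examples of each target or the target functions are closed under averaging. The final tolerance is ((1+η)/α + c_η)Δ, for any fixed η > 0 and any norm. The sample overhead is polynomial in 1/α and independent of the dimension. For the first kind of convexity the booster is a polynomial-time algorithm, CONVBOOST-RΔ. No method can guarantee a tolerance below ⌊1/α⌋Δ, and for compact convex label sets we characterize the best tolerance exactly.

## 1 Introduction

A boosting method turns a learner that is often wrong into one that is almost always right. In binary classification it is enough to do slightly better than a coin [2].

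For regression, Bertoni, Campadelli and Parodi [1] call a prediction right if it is within Δ of the label in a given norm on R^m. Their algorithm ADABOOST-RΔ turns any accuracy α > 1/2 into arbitrarily small training error at tolerance 2Δ. Median boosting [3] and its vector version [4] also need a majority. This asks a great deal, since blind guessing in [0,1]^m has accuracy of order Δ^m. Yet it cannot be dropped in general: with two distant labels, a coin has accuracy 1/2.

Below 1/2, boosting is known to produce *lists* of labels (Brukhim et al. [5], Bressan et al. [6]; see [7] for list regression). To reach a single label, [5] assumes a stronger learner, one that beats guessing inside every list supplied to it.

We show that convexity removes the threshold 1/2. Two kinds are considered.

- **Convex targets.** An average of valid examples is a valid example. This covers linear regression with bounded noise on a convex domain, under arbitrary constraints on the coefficients, such as sparsity or low rank.
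- **Convex classes.** An average of target functions is a target function.

In both cases accuracy α at tolerance Δ implies strong learning at tolerance about Δ/α (Theorems 3 and 4). The leading constant is optimal in every norm, so the factor 2 of [1] disappears as α → 0. For convex targets the reduction is black-box and efficient. For convex classes we bound only the sample size. Theorem 5 shows that the only obstruction to boosting is a *convex* set of labels on which blind guessing already has accuracy α.

Several ingredients have earlier sources. Training on averaged examples is the mixup heuristic [8]. Amplification by combining instances goes back to Yao [9] and, in learning, to Boneh and Lipton [10]. Li and Vasudevan [11] prove hardness amplification for sums of scalar functions on product distributions. Building a list and deleting its low-scoring entries follows [5], and the comparison with guessing games follows [6]. For scalar convex classes, the factor 1/α is suggested by the familiar fact that such a class contains a cube over every set it shatters with a margin.

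## 2 Preliminary definitions and results

Fix a norm on R^m, a convex set Y ⊆ R^m and Δ > 0. Balls are closed. The *radius* of a set is the least radius of a ball containing it. We write [r] = {1,…,r}, and Õ hides a fixed power of the logarithm of its argument.

A *problem* is a family of sets G ⊆ X × Y, called *targets*. A distribution is *admissible* if it is supported on one target. To avoid questions of measurability, admissible distributions are taken to be discrete.

A possibly randomized algorithm 𝒜 is an **(n, α, Δ)-learner** if, for every admissible P,

$$\Pr\{\|\mathcal A_S(x)-y\|\le\Delta\}\ge\alpha ,\qquad S\sim P^n,\quad (x,y)\sim P .$$

Here 𝒜_S : X → R^m is its hypothesis, and (x,y) is independent of S. The problem is *learnable at tolerance* Δ′ if for every ε > 0 it has an (N, 1−ε, Δ′)-learner for some N.

The problem has **convex targets** if X is a convex subset of a real vector space and every target is convex. An example is the family of sets {(x,y) ∈ X × Y : ‖y − Wx‖ ≤ ν}, with W in any given set of matrices. The problem is a **convex class** if its targets are the graphs of a convex set of functions X → Y.

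The starting point is the following result.

**Theorem 1 (Bertoni–Campadelli–Parodi [1]).** *If the hypotheses obtained by ADABOOST-RΔ have weighted errors ε_1,…,ε_T < 1/2 at tolerance Δ, then its output has weighted training error at most* $2^T\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}$ *at tolerance 2Δ.*

We also use *set-valued* hypotheses Γ, which are right on (x,y) when y ∈ Γ(x). Generalization will follow from sample compression.

**Lemma 1 (Littlestone–Warmuth [12]).** *Fix a rule that builds a set-valued hypothesis from κ < N examples and κ′ bits. With probability at least 1−δ over an N-sample, every hypothesis that is built from examples of the sample and is right on the whole sample has error at most (κ ln N + κ′ + ln(1/δ))/(N−κ).*

When the rule calls a randomized learner, we apply the lemma with the coins of each call fixed in advance. The next lemma is the usual list-boosting argument (compare [5]).

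**Lemma 2.** *Suppose a set-valued learner uses n examples and is right with probability at least α on every admissible distribution. Let 0 < γ < α. From N examples one can obtain outputs Γ_1,…,Γ_T of this learner such that*

$$\Gamma^*(x)=\{y:\ y\in\Gamma_t(x)\text{ for at least }(\alpha-\gamma)T\text{ indices }t\}$$

*has expected error O(n log²N/(γ²N)).*

*Proof.* Give each example weight 1. In each of T = ⌈4γ⁻² ln N⌉ rounds, train on n examples drawn according to the weights, and multiply the weight of every covered example by e^{−γ}.

The expected final total weight is at most N exp(−αγT + γ²T/2). An example missed by Γ* has final weight at least exp(−αγT + γ²T). By Markov's inequality, such an example exists with probability at most 1/N. Apply Lemma 1 with κ = nT and δ = 1/N. The bound is trivial if nT > N/2. □

## 3 The algorithm CONVBOOST-RΔ

In this section the targets are convex. The algorithm starts from a finite set C(x) of candidate predictions and a family 𝒵 of *forbidden* r-tuples Z = (z¹,…,z^r) of points of R^m. It deletes candidates until no forbidden tuple is left, while trying to keep all candidates within a distance ρ of the true label.

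The geometry enters through a **mixing rule** for 𝒵, of length k and margin γ ∈ (0,1]. To every sequence Z_1,…,Z_k ∈ 𝒵 the rule assigns:

- a probability vector λ = (λ_1,…,λ_k);
- a function q : [r]^k → [0,1];
- tests g_1,…,g_k : [r] → [−2,1].

The test g_j may also depend on a prediction ŷ ∈ R^m and on pairs (b_l, y_l) ∈ [r] × R^m, **but only on those with l > j**. For all ŷ, all b ∈ [r]^k and all y_l with ‖y_l − z_l^{b_l}‖ ≤ ρ, we require

$$g_1(b_1)\ \ge\ q(b)\Big(\mathbf 1\big[\|\hat y-\textstyle\sum_l\lambda_ly_l\|\le\Delta\big]-\alpha\Big), \tag{1}$$

$$g_{j+1}(b_{j+1})\ \ge\ \sum_{a\in[r]} g_j(a)\qquad(1\le j<k), \tag{2}$$

$$\sum_{a\in[r]} g_k(a)\ \le\ -\gamma . \tag{3}$$

Since g_j does not use the j-th label, it can be evaluated with an unlabeled point in position j. Mixing rules are constructed in Sections 4 and 6.

**Algorithm CONVBOOST-RΔ**

**Input:** a sample S = ⟨(x_1,y_1),…,(x_N,y_N)⟩, a learner 𝒜, candidate sets C(x), a family 𝒵 with a mixing rule, an integer T.

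**Initialize.** An *item* is a triple e = (i, Z, b) with Z ∈ 𝒵 ∩ C(x_i)^r, b ∈ [r] and ‖z^b − y_i‖ ≤ ρ. Give every item weight w_e = 1. Put θ = γ/(6kr^k) and β = (1−θ)/(1+θ). If there are no items, skip the loop and take all scores to be zero.

**Do for** t = 1,…,T:

1. Normalize the weights to a distribution p^{(t)}.
2. Draw ⌈2nr^k/γ⌉ sequences of k items, all independently from p^{(t)}. Accept a sequence (i_l, Z_l, b_l)_{l≤k} with probability q(b), and then form the example (Σλ_l x_{i_l}, Σλ_l y_{i_l}).
3. Call 𝒜 on the first n examples so formed and get h_t. If there are fewer than n, put h_t = 0.
4. Draw j uniformly from [k]. For each position l ≠ j, draw a fresh item from p^{(t)}.
5. Define a score as follows. Given x and Z ∈ 𝒵, place them in position j. Let ŷ be the value of h_t at the λ-average of the k inputs, and put
$$s_t(x,Z,a)=\frac{r^{1-j}}{3}\Big(g_j(a)-\frac1r\sum_{a'}g_j(a')\Big).$$
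6. Multiply the weight of each item (i,Z,b) by $\beta^{s_t(x_i,Z,b)/2}$.

**Output** the set C′(x) obtained from C(x) by deleting z^a whenever Z ∈ 𝒵 ∩ C(x)^r and Σ_t s_t(x,Z,a) ≤ 0.

**Theorem 2.** *Suppose the targets are convex, S lies in a target, 𝒜 is an (n,α,Δ)-learner, and |C(x)| ≤ M for all x. Then no set C′(x) contains a tuple of 𝒵. The probability that, for some i, a candidate within ρ of y_i is deleted from C(x_i) is at most*

$$N\,r\,M^r\,(1-\theta^2)^{T/2}.$$

*Proof.* The scores of the r entries of a tuple sum to zero, so at least one entry is deleted. This gives the first assertion.

Fix a round and condition on the past. Draw a fresh sequence of k items from p^{(t)}, and let Φ be the right side of (1) for this sequence and h_t. Let u be the acceptance probability in step 2, and φ the probability that fewer than n sequences are accepted.

If u = 0, then EΦ = 0. Otherwise the expected waiting time for n acceptances is n/u, so Markov's inequality gives uφ ≤ γr^{−k}/2. By convexity, the law of an accepted example is admissible. Given that there are n acceptances, 𝒜 receives independent examples with this law. Hence in all cases

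$$\mathbb E\,\Phi\ \ge\ u\big((1-\varphi)\alpha-\alpha\big)\ \ge\ -\gamma r^{-k}/2 .$$

Regrouping terms and using (1)–(3),

$$\begin{aligned}\sum_{j=1}^k r^{1-j}\Big(g_j(b_j)-\frac1r\sum_a g_j(a)\Big)
&=g_1(b_1)+\sum_{j=1}^{k-1}r^{-j}\Big(g_{j+1}(b_{j+1})-\sum_a g_j(a)\Big)-r^{-k}\sum_a g_k(a)\\
&\ge\ \Phi+\gamma r^{-k}.\end{aligned}$$

Inserting an item drawn from p^{(t)} among those of step 4 produces exactly such a fresh sequence, independent of j and h_t. Therefore

$$\mathbb E\sum_{e=(i,Z,b)}p^{(t)}_e\,s_t(x_i,Z,b)\ \ge\ \frac1{3k}\cdot\frac{\gamma r^{-k}}2=\theta .$$

Scores lie in [−1,1], and on this interval convexity gives β^{s/2} ≤ (1−θs)/√(1−θ²). So each round multiplies the expected total weight by at most √(1−θ²). There are at most NrM^r items. A wrong deletion requires an item of final weight at least 1, and Markov's inequality concludes the proof. □

Given the map C, the output is determined by O(nkT) examples and O(nkT r log(2M)) bits. Indeed it suffices to record, for each round, the position j and the items used in steps 3 and 4. Thus Lemma 1 applies.

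## 4 Tolerance in an arbitrary norm

**Theorem 3.** *There is an absolute constant c, and for every η > 0 a constant c_η, with the following property. Suppose a problem with convex targets has an (n,α,Δ)-learner 𝒜, where α > 0. Then for every ε ∈ (0,1) it has an (N, 1−ε, Δ′)-learner with*

$$\Delta'=\Big(\frac{1+\eta}{\alpha}+c_\eta\Big)\Delta,\qquad N=\tilde O\Big(\frac{n}{\alpha^{c}\,\epsilon}\Big).$$

*The implied constant depends only on η. The new learner uses 𝒜 as a black box. For fixed η, training and prediction take a number of operations polynomial in n, 1/α and 1/ε.*

An operation is a call of 𝒜, an evaluation of a hypothesis or of the norm, a random draw, or an arithmetic operation on numbers or vectors.

We may assume η ≤ 1/4, and it suffices to obtain the factor 1+O(η). We may also assume α ≤ α_0(η), for a small α_0(η). A more accurate learner has accuracy α_0 as well, and the resulting tolerance is absorbed in c_η.

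We forbid two families.

- 𝒵_2 consists of the pairs at distance greater than 2(1+η)³Δ/α.
- 𝒵_3 consists of the triples whose diameter is d = ‖z¹−z²‖ > Δ/α and which satisfy ‖z³ − (z¹+z²)/2‖ > (1/2+2η)d.

If a finite set contains no tuple of either family, all its points are within

$$(1+4\eta)(1+\eta)^3\Delta/\alpha \tag{4}$$

of the midpoint of a farthest pair. By compactness of balls, (4) also bounds the radius of an infinite set with this property.

In a triple of 𝒵_3, the point z³ is at distance at least ηd from the line through z¹ and z². Otherwise some point of that line within ηd of z³ would be within (1+η)d of both z¹ and z². It would then be within (1/2+η)d of their midpoint, contradicting the definition.

The aim is to show that a suitable average of forbidden tuples contains more than 1/α well separated points. We begin with sums of boundedly many tuples. Part (i) below is the device of Kleitman [13].

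**Lemma 3.** *The following hold in every normed space.*

*(i) Any s unit vectors have s+1 subset sums at mutual distance at least 1.*

*(ii) For each integer t ≥ 1 there is s = s(η,t) with this property. Let {0,u_j,v_j}, j ∈ [s], be triangles with ‖u_j‖ = 1, ‖v_j‖ ≤ 1 and dist(v_j, Ru_j) ≥ η. Then some 2t of them have a Minkowski sum containing t² points at mutual distance at least η/13.*

*Proof.* (i) Start from {0}. Given the next vector u, choose a functional φ of norm 1 with φ(u) = 1. Keep all the sums found so far, and adjoin z+u, where z maximizes φ among them.

(ii) Put δ = η/13. As long as possible, select from an unused triangle one of u_j, v_j that is at distance at least δ from the span of the vectors already selected. If 2t vectors are selected, their 2^{2t} ≥ t² subset sums are at mutual distance at least δ, and we are done.

Otherwise the vectors of all unused triangles lie within δ of a subspace of dimension less than 2t. The ball of radius 2 in this subspace splits into at most (1+8/δ)^{2t} parts of diameter at most δ. By the pigeonhole principle, there is a group of triangles whose u_j are mutually within 3δ, and whose v_j are too. The group is as large as we please if s is large in terms of η and t.

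Take one member (u,v) of the group. Choose functionals φ, ψ of norm at most 1 with φ(u) = 1, ψ(u) = 0 and ψ(v) ≥ η. The map P = (φ,ψ) has norm at most 1 into R² with the maximum norm.

A second use of the pigeonhole principle gives 2t triangles of the group for which Pu_j and Pv_j are within δ/(2t) of u* and v*, the images for one of these triangles. The matrix with columns u*, v* has entries in [−1,1], and its determinant is at least

$$(1-3\delta)(\eta-3\delta)-3\delta\ \ge\ \eta-9\delta=4\delta .$$

By Cramer's rule, every nontrivial integer combination of u* and v* has maximum norm at least 2δ.

Split the 2t triangles into two halves. For 0 ≤ a,b < t, add the first a vectors u_j of one half and the first b vectors v_j of the other. The image under P of a difference of two such sums is within δ of a nontrivial integer combination of u* and v*. So the difference has norm at least δ. □

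Put L = ⌈1/α⌉ + 1. Given tuples Z_j, weights λ_j and a *pattern* σ ∈ [r]^k, write

$$z(\sigma)=\sum_j\lambda_jz_j^{\sigma_j},\qquad \Lambda_j=\lambda_1+\dots+\lambda_j .$$

**Lemma 4.** *Let α ≤ α_0(η), and let 𝒵 be 𝒵_2 or 𝒵_3. There is k ≤ log₂(1/α) + O_η(1) such that all Z_1,…,Z_k ∈ 𝒵 admit a probability vector λ and a set Π of L patterns with*

$$\|z(\sigma)-z(\sigma')\|>2\Delta(1+\Lambda_j) \tag{5}$$

*whenever σ, σ′ ∈ Π and j is the last position where they differ. Moreover λ_j is proportional to ω_j/diam Z_j, where the vector ω belongs to a set of size O_η(1) that does not depend on the tuples.*

*Proof.* Let D = 2(1+η)³Δ/α for pairs and D = Δ/α for triples. Thus diam Z_j = ‖z_j¹ − z_j²‖ > D. Put ν = 2Δ/D ≤ 2α.

We first use the unnormalized weights λ_j = ω_j/diam Z_j. Let

$$\Omega_j=\omega_1+\dots+\omega_j,\qquad W_j=(1+\nu)\Omega_j+2\Delta .$$

Then Λ_j < Ω_j/D whenever Ω_j > 0. It suffices to find at least L patterns satisfying (5) with W_k ≤ D. For then Λ_k ≤ 1, so dividing the weights by Λ_k preserves (5), and surplus patterns can be dropped.

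*Doubling.* Suppose a pattern set satisfies (5) on the first j−1 positions. Take ω_j = W_{j−1}/(1−ν), and extend every pattern by both 1 and 2. Two patterns that differ in position j give points at distance at least

$$\omega_j-\Omega_{j-1}=2\Delta+\nu\Omega_j>2\Delta(1+\Lambda_j).$$

So (5) persists, the number of patterns doubles, and W_j = 2W_{j−1}/(1−ν). We shall double i ≤ log₂L times, starting from an initial block of s positions. Note that αL(1−ν)^{−i} → 1 as α → 0.

*Pairs.* Choose i with 1/η ≤ L/2^i < 2/η, and let s+1 = ⌈L/2^i⌉. Put ω_1 = … = ω_s = 2(1+η)Δ. For small α we have Ω_s/D < η. Lemma 3(i) then gives s+1 patterns satisfying (5), and W_s ≤ 2(1+η)(s+1)Δ. Since L ≤ (s+1)2^i ≤ (1+η)L, after i doublings there are at least L patterns, and for small α

$$W_k\le 2(1+\eta)^2L\Delta\,(1-\nu)^{-i}\le D .$$

*Triples.* Let t = ⌈1000/η⌉ and s = s(η,t). Translate and rescale the first s triples, and apply Lemma 3(ii). Put ω_j = 65Δ/η for the 2t selected triples. For the others put ω_j = 0 and fix their pattern entry at 1.

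We obtain t² points at mutual distance at least 5Δ. For small α we have Λ_s ≤ 1, so (5) holds, and W_s ≤ 200tΔ/η ≤ t²Δ/5. Double until the number of patterns is between L and 2L. Then, for small α,

$$W_k\le \tfrac25L\Delta\,(1-\nu)^{-i}\le D .$$

The vector ω depends on the tuples only through the choice of 2t triples among s. □

*Proof of Theorem 3.* We turn Lemma 4 into a mixing rule with ρ = Δ and γ = α. Let q be the indicator of Π. Let Π_j(a) be the set of σ ∈ Π with σ_j = a and σ_l = b_l for all l > j. Call σ *j-close* if

$$\Big\|\hat y-\sum_{l\le j}\lambda_lz_l^{\sigma_l}-\sum_{l>j}\lambda_ly_l\Big\|\le\Delta(1+\Lambda_j),$$

and define

$$g_j(a)=\mathbf 1[\text{some }\sigma\in\Pi_j(a)\text{ is }j\text{-close}]-\alpha|\Pi_j(a)| .$$

These tests lie in [−2,1], because αL ≤ 2. We check the three conditions.

Condition (1) follows from ‖y_1 − z_1^{b_1}‖ ≤ Δ and the triangle inequality.

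By (5), the indicator in g_j(a) equals 1 for at most one a. The sets Π_j(a) partition Π_{j+1}(b_{j+1}). A j-close member of this set is (j+1)-close, again by the triangle inequality. This proves (2).

Finally Σ_a g_k(a) ≤ 1 − αL ≤ −α, which is (3).

To obtain candidates, repeat the following M = ⌈(2/α) ln N⌉ times, stopping early if no example remains. Call 𝒜 on n uniform draws from the examples not yet predicted within Δ by any earlier hypothesis. Let C(x) be the set of values of these hypotheses at x. The expected number of examples that remain is at most N(1−α)^M ≤ 1/N.

Run CONVBOOST-RΔ once for 𝒵_2 and once for 𝒵_3, with T = O(θ⁻² log(NM)), and intersect the two outputs. Predict the midpoint of a farthest pair of the intersection, or 0 if it is empty. By Theorem 2, with probability at least 1 − 3/N the intersection at every x_i contains a point within Δ of y_i. All training errors are then at most Δ plus the quantity (4).

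Since r ≤ 3 and k ≤ log₂(1/α) + O_η(1), we have 1/θ = O_η(α⁻³). The hypothesis is determined by κ = O(nM + nkT) examples and O(κ log(2M)) bits. Lemma 1 with δ = 1/N gives the stated sample size.

The initial block in Lemma 4 can be found by exhaustive search with O_η(1) evaluations of the norm. There are O(NM³) items and L patterns, so all other steps take polynomial time. □

The number of examples that are mixed is optimal up to the term O_η(1). Label the vertices of an infinite simplex independently with two distant values, and extend affinely. Guessing the vertex labels at random has accuracy at least 2^{−k} on every average of k vertices, and it reveals nothing.

## 5 Convex classes of functions

Here X is an arbitrary set, so examples cannot be averaged. We average target functions instead, and only in the analysis.

**Theorem 4.** *The bounds of Theorem 3 on Δ′ and N hold also for every convex class that has an (n,α,Δ)-learner with α > 0. No bound on the running time is asserted.*

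Call K ⊆ R^m **α-guessable** (at tolerance Δ) if some probability measure on R^m gives mass at least α to every ball of radius Δ centered in K. We say that a finite set 𝒲 of probability vectors in R^k *spreads* a family 𝒵 *with margin* γ ∈ (0,α) if the following holds: for all Z_1,…,Z_k ∈ 𝒵 there is λ ∈ 𝒲 such that {z(σ) : σ ∈ [r]^k} is not (α−γ)-guessable.

**Lemma 5.** *Suppose a convex class has an (n,α,Δ)-learner, and 𝒲 spreads 𝒵 with margin γ. Then there is a set-valued learner with expected error at most ε whose sets never contain a tuple of 𝒵. It uses Õ(n|𝒲|(2r²)^{k+1}/(γ²ε)) examples.*

*Proof.* Apply Lemma 2 to the balls of radius Δ around the weak predictions. Each resulting set Γ*(x) is (α−γ)-guessable, by the uniform measure on the T predictions. Choose N ≥ 2, of order Õ(n|𝒲|(2r²)^k/γ²), so that the expected error on every admissible distribution is at most

$$\epsilon_0=\frac{1}{4|\mathcal W|(2r^2)^k}.$$

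Fix x_1,…,x_N ∈ X, and let V be the convex set of label vectors that the class gives them. An *i-edge* is an r-tuple of vectors of V that agree outside coordinate i and whose i-th coordinates form a tuple of 𝒵. Sums over an edge count multiplicities. We claim that there are numbers ξ_{v,i} ∈ [0,1] with

$$\sum_{v\in e}\xi_{v,i}\ge1\ \text{ for every }i\text{-edge }e,\qquad \sum_i\xi_{v,i}\le\frac N{2r^2}\ \text{ for every }v . \tag{6}$$

By Tychonoff's theorem it suffices to treat finitely many edges. Let τ be the minimum of max_v Σ_i ξ_{v,i} under the edge constraints and ξ ≥ 0. Values above 1 can be truncated. Linear programming duality gives a distribution μ on V and numbers π_e ≥ 0 of total τ such that, for every v and i, the i-edges through v have total weight at most μ(v).

Let π(i) be the total weight of the i-edges. For a fixed i, a draw from μ can be generated as follows. With probability rπ_e choose the i-edge e, and then a uniform member of it. With the remaining probability, draw from the residual measure.

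Draw v_1,…,v_k independently from μ, and λ uniformly from 𝒲. By convexity, Σλ_j v_j ∈ V. Train Γ* on N uniform draws from the N points with these labels, and test it at a uniform index i. Consider the following events in turn.

- For each i, with probability at least 1/4 this index is not drawn in training.
- With probability (rπ(i))^k, all the v_j are generated from i-edges.
- Given these edges, with probability at least 1/|𝒲| the vector λ makes the set of possible test labels not (α−γ)-guessable.

When all three occur, the training labels do not depend on which members of the edges were chosen. The set Γ*(x_i) omits the test label for at least one of the r^k equally likely choices. By Jensen's inequality,

$$\epsilon_0\ \ge\ \frac1{4|\mathcal W|}\cdot\frac1N\sum_i\pi(i)^k\ \ge\ \frac{(\tau/N)^k}{4|\mathcal W|}.$$

Hence τ ≤ N/(2r²), which proves (6).

We now predict in the one-inclusion manner [14]. For each multiset of N points, fix an ordering and a solution of (6). Suppose we are given N−1 examples and a test point x. If x occurs among the examples, output its label alone. This is allowed, because a family that is spread contains no constant tuple. Otherwise let i be the index of x, and output

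$$\{v(i):\ v\in V\text{ agrees with the examples and }\xi_{v,i}<1/r\}.$$

By (6) this set contains no tuple of 𝒵. Also, each v has at most N/(2r) coordinates with ξ_{v,i} ≥ 1/r. By exchangeability, the expected error is at most 1/(2r).

Finally apply Lemma 2 to this learner, with 1/(4r) in place of γ. Each point of the voted set is absent from at most 3T/(4r) of the T sets. So any r of its points lie together in one of them, and cannot form a tuple of 𝒵. Expected error ε is reached with Õ(r²N/ε) examples. □

*Proof of Theorem 4.* Again assume η ≤ 1/4 and α ≤ α_0(η), and put γ = α²/4. Since α − γ > 1/L, a set with L points at mutual distance greater than 2Δ is not (α−γ)-guessable. The weights must now come from a small fixed set, so we divide the forbidden tuples according to their scale.

*Large scales.* Let k = ⌈log₂L⌉ and λ_j = 4^j/H, where H = 4 + … + 4^k < 4^{k+1}/3. For each residue modulo 2k, form one family. It consists of the pairs whose distance lies in [2^uΔ, 2^{u+1}Δ) for some integer u ≥ 2k+2 with that residue.

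Take k pairs of one family, with exponents u_j. Their weighted lengths lie in [2^{e_j}Δ/H, 2^{e_j+1}Δ/H), where e_j = u_j + 2j. The e_j are distinct and have the same parity. Given two patterns, let e be the largest e_j among the positions where they differ. The corresponding points are at distance at least

$$(2^e-2^{e-1}-2^{e-3}-\cdots)\frac\Delta H=\frac{2^e\Delta}{3H}>4\Delta .$$

So this single λ spreads each of the 2k families. A set avoiding all of them has diameter at most 4^{k+1}Δ ≤ D*, where D* = 16L²Δ.

*Remaining scales.* Define 𝒵_2 and 𝒵_3 with (1+η)Δ in place of Δ, and keep only the tuples of diameter at most D*. Split them into O_η(α⁻³) families, within each of which the diameters differ by a factor at most 1+ζ, where ζ = ηΔ/D*.

For tuples of one family, Lemma 4 gives L points at mutual distance greater than 2(1+η)Δ. Replace its weights by ω_j/Σ_l ω_l. This changes λ by at most ζ in the ℓ₁ norm, and therefore changes each distance by at most ζD* = ηΔ. Hence a set 𝒲 of size O_η(1) spreads the family.

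Let J be the total number of families. Apply Lemma 5 to each with error ε/J, and intersect the sets. The intersection contains the label with probability at least 1−ε, and its radius is at most 1+η times (4). Predict the center of a smallest ball containing it, or 0 if it is empty. In every application r ≤ 3 and k ≤ log₂(1/α) + O_η(1), so the sample size is as stated. □

## 6 Optimality results

Let Y be compact and convex, and define

$$R(\alpha)=\sup\{\text{radius of }K:\ K\subseteq Y\text{ is convex and }\alpha\text{-guessable}\}.$$

**Theorem 5.** *Let 0 < α ≤ 1.*

*(a) If a problem has convex targets or is a convex class, and has an (n,α,Δ)-learner, then it is learnable at every tolerance Δ′ > R(α).*

*(b) For every Δ′ < R(α) there is a problem, convex in both senses, that has a (1,α,Δ)-learner and is not learnable at tolerance Δ′.*

Unlike in Theorems 3 and 4, the sample size in (a) may depend on Y and on the norm.

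*Proof.* (a) We claim that there is ρ ∈ (0,Δ′) such that no compact convex K ⊆ Y of radius greater than Δ′−ρ is α-guessable at tolerance Δ+2ρ.

Otherwise take counterexamples K_i, with guessing measures μ_i and with ρ_i → 0. The measures may be supported in a fixed compact neighborhood of Y. Along a subsequence, K_i → K in the Hausdorff metric and μ_i → μ weakly. The set K is convex and has radius at least Δ′. For y ∈ K and δ > 0, the ball of radius Δ+δ around y eventually has μ_i-mass at least α. As it is closed, its μ-mass is at least α. Letting δ → 0 shows that K is α-guessable, which contradicts Δ′ > R(α).

Let C ⊆ Y be a finite ρ-net of Y. Call Z = {z¹,…,z^r} ⊆ C *wide* if its radius exceeds Δ′−ρ. For a wide Z, choose k so that every point of its convex hull is within ρ of an average z(σ) = (1/k)Σ_j z^{σ_j}. By the claim, these averages are not α-guessable at tolerance Δ+ρ. Balls cut out only finitely many subsets of them. So the minimax theorem gives a distribution q on [r]^k and γ > 0 with

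$$\sum_\sigma q(\sigma)\,\mathbf 1\big[\|\hat y-z(\sigma)\|\le\Delta+\rho\big]\le\alpha-2\gamma\qquad\text{for all }\hat y. \tag{7}$$

*Convex targets.* For the family consisting of Z alone, take λ_j = 1/k, this q, and

$$g_j(a)=\sum_{\sigma:\ \sigma_j=a,\ \sigma_l=b_l\ (l>j)}q(\sigma)\Big(\mathbf 1\big[\|\hat y-z(\sigma)\|\le\Delta+\rho\big]-\alpha\Big).$$

Condition (1) follows from the triangle inequality, (2) holds with equality, and (3) follows from (7).

Run CONVBOOST-RΔ with C(x) = C for every wide Z, and intersect the outputs. The intersection is not wide. We predict the center of a smallest ball containing it, or 0 if it is empty. By Theorem 2, with T = O(log N) rounds in each run, this prediction is within Δ′ of all training labels with probability at least 1−1/N. Lemma 1 shows that the expected error tends to zero.

*Convex classes.* For every wide Z, forbid the tuples that are entrywise within ρ of Z. By (7), the equal weights spread this family with margin γ. Apply Lemma 5 to these finitely many families, and intersect the resulting sets with each other and with Y.

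If the intersection had radius greater than Δ′, the net points within ρ of it would form a wide set Z. The intersection would then contain a tuple forbidden for Z. So its radius is at most Δ′, and we predict its center as before.

(b) Choose a convex α-guessable K ⊆ Y of radius greater than Δ′. Let X be the set of finitely supported probability vectors on the positive integers. The targets are the graphs of all affine maps X → K. This problem is convex in both senses. A constant hypothesis drawn from the guessing measure has accuracy at least α.

By compactness of balls, some finite Z ⊆ K has radius greater than Δ′. Against a learner that uses N examples, label 2N vertices of X independently and uniformly from Z, and take the uniform distribution on them. The test vertex is unseen with probability at least 1/2. In that case the prediction is farther than Δ′ from the label with probability at least 1/|Z|. So for every N some target forces expected error at least 1/(2|Z|). □

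A segment of length 2⌊1/α⌋Δ is covered by ⌊1/α⌋ balls of radius Δ, so it is α-guessable. A longer segment contains ⌊1/α⌋+1 points at mutual distance greater than 2Δ, so it is not. Hence, whenever Y contains a segment of that length,

$$\lfloor1/\alpha\rfloor\,\Delta\ \le\ R(\alpha)\ \le\ 2\lfloor1/\alpha\rfloor\,\Delta .$$

For α > 1/2 the upper bound is the tolerance 2Δ of Theorem 1. For real labels, and for the maximum norm, the radius of a set is half its diameter, so the threshold is exactly ⌊1/α⌋Δ. In every norm, the lower bound shows that the leading term Δ/α of Theorems 3 and 4 cannot be improved.
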